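# A RANDOMIZED METHOD AND LOWER BOUNDS FOR COMMON FIXED POINTS OF NONEXPANSIVE MAPPINGS IN HADAMARD AND UNIFORMLY CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Suppose that $m\ge2$ nonexpansive mappings have a common fixed point within distance $D$ of a given point, and let $R=D/\varepsilon\ge1$. We count the evaluations needed to find a point that every mapping moves by at most $\varepsilon$. Up to logarithmic factors, a randomized method needs $\sqrt m\,R^2+mR^{2/3}$ evaluations in every Hadamard space. For $R\ge m$, it needs $m^{1-1/q^2}R^q$ in every Banach space with modulus of convexity of power type $q$, and $m^{1-1/p}R^p$ for mappings defined on all of $L^p$, $2\le p<\infty$. We also prove lower bounds for methods confined to a ball of arbitrary prescribed radius. For large $R$, the first bound is optimal over the class of Hadamard spaces, up to logarithms. In infinite-dimensional $L^p$ with $p>2$, the exponent of $m$ is strictly larger than $1/2$. Its exact value remains open.

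KEYWORDS: Common fixed point; Nonexpansive mapping; Hadamard space; Uniformly convex space; Oracle complexity.

## 1. INTRODUCTION

Let $(X,d)$ be a metric space. We call $S:X\to X$ nonexpansive when $d(Sx,Sy)\le d(x,y)$ for all $x,y$, and write $Fix(S)$ for its set of fixed points. In a Hilbert space, Halpern [6] approximated a fixed point by
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Sx_n. \tag{1.1}$$
Moudafi [9], Yamada [20] and Tian [17] modified (1.1) so that the limit solves a variational inequality. Aoyama, Kimura, Takahashi and Toyoda [1] treated countable families in Banach spaces, and Saejung [14] treated Hadamard spaces. Razani and Yazdi [11] proved strong convergence in Hilbert spaces of
$$y_n=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu F)S_nx_n,\qquad x_{n+1}=(1-\beta_n)y_n+\beta_nS_ny_n,$$
where $f$ is a contraction and $F$ is Lipschitzian and strongly monotone. As in [1], they require
$$\sum_n\sup_{z\in K}\|S_{n+1}z-S_nz\|<\infty\ \text{ for bounded }K,\qquad Fix(\lim_nS_n)=\bigcap_nFix(S_n). \tag{1.2}$$

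Under (1.2), a single limit mapping represents the whole family. We ask what a common fixed point costs when the mappings are unrelated.

**Problem (P).** We are given $u\in X$, $0<\varepsilon\le D$, and nonexpansive mappings $S_1,\dots,S_m$ with a common fixed point within distance $D$ of $u$. Find $x$ with $\max_id(x,S_ix)\le\varepsilon$, using few evaluations of the $S_i$.

Put $R=D/\varepsilon$. For one mapping, (1.1) needs $O(R)$ evaluations [13], which is optimal in Hilbert space [10]. For $m$ mappings, the classical method looks for a violated mapping and takes a midpoint step. If the modulus of convexity is of power type $q$, this takes $O(mR^q)$ evaluations.

Better dependence on $m$ is known for two neighbouring problems. Cai, Alacaoglu and Diakonikolas [3] reduce the residual of the *mean* of $m$ operators in Euclidean space. Carmon, Jambulapati, Jin and Sidford [4] minimize a maximum of $m$ convex Lipschitz functions in Euclidean space with about $mR^{2/3}+R^{8/3}$ evaluations, and show that the first term is necessary. The residuals in (P), however, are not convex.

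In this paper, we obtain the following bounds for $m\ge2$. Logarithmic factors are omitted, and the last two upper bounds are stated for $R\ge m$.

| Space | Upper bound | Lower bound (bounded methods, large $R$) |
|---|---|---|
| Hadamard | $\sqrt m\,R^2+mR^{2/3}$ | the same, already in $\ell_2$ |
| Power type $q$ | $m^{1-1/q^2}R^q$ | see $L^q$ |
| $L^p$, $2<p<\infty$, infinite-dimensional | $m^{1-1/p}R^p$ | $m^{\theta}R^p$ for some $\theta>1/2$ |

Thus the classical bound can be improved by a power of $m$ in all these spaces. The square-root law needs no linear structure, but it fails in $L^p$ for every $p>2$.

Our method combines Clarkson's reweighting [5] with shrinking sets like those of [16]. The new ingredient is a test that runs (1.1) for a random, heavy-tailed number of steps, a form of randomized truncation (cf. [12]). The test shows that very accurate approximate fixed points exist nearby, without computing them. The lower bound uses hidden chains of coordinates, as in [4, 18], together with a new family of accretive operators.

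## 2. PRELIMINARIES

We call $X$ a *$q$-space* if it is either a Hadamard (complete CAT(0)) space, with $q=2$, or a nonempty closed convex subset of a Banach space with modulus of convexity of power type $q\ge2$. Convex combinations are written $tx\oplus(1-t)y$. The metric is jointly convex, and for some $c_0>0$ (see [2, 19]),
$$d(\tfrac12x\oplus\tfrac12y,z)^q\le\tfrac12d(x,z)^q+\tfrac12d(y,z)^q-c_0d(x,y)^q. \tag{2.1}$$

A *method* for (P) chooses pairs $(i,x)$ adaptively, possibly at random, receives $S_ix$, and finally outputs a point. Its *cost* is the supremum, over all instances, of the expected number of evaluations. Other computations are not counted. A method is *bounded* if its queries and output lie in a ball about $u$ whose radius may depend on $X,m,D,\varepsilon$, but not on the mappings.

We write $a\lesssim b$ when $a\le Cb$, with $C$ depending only on $q,c_0$, or on $p$ and the number $\beta$ below. For $2\le p<\infty$, put $\psi(t)=|t|^{p-2}t$. Taylor's formula gives
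$$\Delta(t+r,t):=|t+r|^p-|t|^p-p\psi(t)r\asymp r^2(|t|+|t+r|)^{p-2}\asymp|r|^p+r^2|t|^{p-2}. \tag{2.2}$$

The following lemmas are needed in Section 3.

**Lemma 2.1.** [15] *In a Hadamard space, let $\bar x$ be the barycenter of $x_1,\dots,x_n$, that is, the minimizer of $g=\frac1n\sum_jd(\cdot,x_j)^2$. Then $g(y)-g(\bar x)\ge d(y,\bar x)^2$ for all $y$, and Jensen's inequality holds for continuous convex functions. If $\bar y$ is the barycenter of $y_1,\dots,y_n$, then $d(\bar x,\bar y)\le\frac1n\sum_jd(x_j,y_j)$.*

**Lemma 2.2.** *Let $\Phi$ be a proper lower semicontinuous function on a $q$-space, bounded below, which satisfies (2.1) in place of $d(\cdot,z)^q$. Then $\Phi$ has a unique minimizer $x$, and $\Phi(y)-\Phi(x)\ge2c_0d(x,y)^q$ for all $y$.*

*Proof.* By (2.1), minimizing sequences are Cauchy. Then apply (2.1) to $x$ and $y$. □

**Lemma 2.3.** (cf. [13]) *Let $S$ be nonexpansive on a $q$-space. Put $y_0=x$ and $y_k=\alpha_kx\oplus(1-\alpha_k)Sy_{k-1}$, where $\alpha_k=2/(k+2)$.*

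(I) *$d(Sy_k,z)\le d(x,z)$ for all $z\in Fix(S)$.*

(II) *If $k\ge1$ and $d(Sy_j,x)\le h$ for $j<k$, then $d(y_{k-1},x)\le h$ and $d(y_{k-1},Sy_{k-1})\le4h/(k+2)$.*

*Proof.* Convexity of balls gives (I) and the first claim of (II). The numbers $\delta_j=d(y_j,y_{j-1})$ satisfy $\delta_1\le h/3$ and $\delta_{j+1}\le(1-\alpha_{j+1})\delta_j+(\alpha_j-\alpha_{j+1})h$ for $j<k$. By induction $\delta_k\le\alpha_kh$. Also $d(y_k,Sy_{k-1})\le\alpha_kh$. □

An operator $A$ in $\ell_p^N$ is *accretive* if $\sum_k(Ax-Ay)_k\psi(x_k-y_k)\ge0$ for all $x,y$ in its domain.

**Lemma 2.4.** [8] *Let $Z\subset\ell_p^N$ be closed and convex. Let $A:Z\to\ell_p^N$ be continuous and accretive, with $\operatorname{dist}(x-tAx,Z)=o(t)$ as $t\downarrow0$ for each $x\in Z$. Then $(I+A)^{-1}$ is a nonexpansive mapping of $Z$ into $Z$.*

Call $\beta\in(0,p-1]$ *admissible* if, with $\eta=p-1-\beta$, there is $c>0$ such that
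$$\inf_{s\in\mathbb R}\{c(1+\beta s)-\psi(s)+\eta|s|^p\}>0. \tag{2.3}$$

**Lemma 2.5.** *For $p=2$, the number $1$ is admissible. For $p>2$, some $\beta>p/2$ is admissible. For $p=4$, every $\beta<8/3$ close enough to $8/3$ is admissible.*

*Proof.* For $p=2$ take $c=1$. Let $p>2$ and $\beta=p/2$, so that $\eta=\beta-1>0$. With $v=1/|s|$, condition (2.3) becomes
$$\sup_{v>\eta}v^{1-p}\frac{v-\eta}{v+\beta}<c<\inf_{0<v<\beta}v^{1-p}\frac{v+\eta}{\beta-v}.$$
Logarithmic differentiation shows that both extrema are attained at $v=\sqrt{\eta\beta}$. Hence such a $c$ exists. Since $\eta>0$, (2.3) persists when $\beta$ is increased slightly.

For $p=4$, $c=27/64$ and $\beta=8/3-\delta$, the function in (2.3) equals
$$\tfrac13\big(s^2-\tfrac32s-\tfrac98\big)^2+\delta(s^4-cs).$$
At both zeros of the square we have $s^4-cs>0$. So (2.3) holds for small $\delta>0$. □

**Lemma 2.6.** *Let $G(a,z)=(a',z')$ be nonexpansive on $\ell_p^3\oplus_p\mathbb R$, and suppose that always $z'\ge z$. For $(a,z_1,\dots,z_K)$, put $z=\min_kz_k$, $(a',c_0')=G(a,z)$ and*
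$$c'_k=\min(c'_{k-1},z_k),\qquad z'_k=\max(c'_{k-1},z_k)\qquad(1\le k\le K).$$
*Then the lift $(a,z_1,\dots,z_K)\mapsto(a',z'_1,\dots,z'_K)$ is nonexpansive on $\ell_p^{3+K}$. It fixes the point whenever $G$ fixes $(a,z)$. If $z_j\le z_{j+1}\le\dots\le z_K$, then $z_{j+1},\dots,z_K$ are unchanged and do not affect the other outputs.*

*Proof.* Sorting two numbers is nonexpansive on $\ell_p^2$, and $c'_K=z$. Denoting differences between two inputs by $\partial$, we get
$$\sum_k|\partial z'_k|^p+|\partial z|^p\le\sum_k|\partial z_k|^p+|\partial c'_0|^p.$$
Add $\|\partial a'\|^p+|\partial c'_0|^p\le\|\partial a\|^p+|\partial z|^p$. The other claims follow from the definition. □

## 3. MAIN RESULTS

In this section, we first describe the method and bound its cost. Then we prove the lower bound. Throughout, $m\ge2$ and $\mathcal F=\bigcap_iFix(S_i)$.

The method has two parameters: $h>0$ and an integer $1\le\nu\le2\sqrt m$. Put
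$$\Lambda=\lceil2\log(200m^2)\rceil,\quad n=8\Lambda\nu,\quad M=\lceil n\log(8(m+n))\rceil,\quad\rho=m^{1/q}h.$$
We maintain a set $K\supset\mathcal F$, initially $X$. Its *center* is the minimizer of
$$\Phi_K(x)=\sup_{z\in K}\{d(x,z)^q-d(u,z)^q\}.$$
The center exists by Lemma 2.2, and $\varphi(K)=\min\Phi_K$ lies in $[-D^q,0]$.

A *test* of $S_i$ at $x$ draws $T\in\{1,\dots,n\}$ with $\mathbb P(T\ge k)=1/k$, and computes $S_iy_0,\dots,S_iy_{T-1}$ as in Lemma 2.3. It stops and is *positive* as soon as one of these points, say $y$, satisfies $d(y,x)>h$.

A *round* starts with weights $w_1=\dots=w_m=1$ and performs the following for $j=1,\dots,n$.

1. Draw $i$ with probability proportional to $w_i$, and test $S_i$ at the current center $x$. If the test is positive, replace $K$ by $\{z\in K:d(y,z)\le d(x,z)\}$. Repeat until $M$ consecutive tests are negative. Let $x_j$ be the resulting center.
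2. Test every $S_i$ once at $x_j$. Double $w_i$ if its test is positive.

By Lemma 2.3(I), the inclusion $K\supset\mathcal F$ is preserved. A round is *quiet* if $\varphi(K)$ falls by at most $c_0\rho^q$ during it. After a quiet round, we form a mean $\bar x$ of $x_1,\dots,x_n$, specified in Steps 3–5 below, and evaluate all $S_i\bar x$. We stop if $\bar x$ solves (P). In all other cases, a new round begins with the current $K$.

**Theorem 3.1.** *With suitable $h$, $\nu$ and mean, the method is bounded, stops almost surely at a solution of (P), and has the following cost $N$.*

(I) *In a Hadamard space, $N\lesssim(\sqrt m\,R^2+mR^{2/3})\log^3m$.*

(II) *In a $q$-space, $N\lesssim(m^{1-1/q^2}R^q+m^{1+(q-1)/q^2})\log^3m$.*

(III) *If $X$ is a real $L^p$ space, $2\le p<\infty$, then $N\lesssim(m^{1-1/p}R^p+m^{1+1/p})\log^{p+3}m$.*

*Proof.* The proof has five steps.

**Step 1.** *The centers move slowly.* Let $K'\subset K$ have centers $x'$ and $x$. Since $\Phi_{K'}\le\Phi_K$, Lemma 2.2 gives $2c_0d(x,x')^q\le\varphi(K)-\varphi(K')$. Hence, in a quiet round, there are $\omega_1\le\dots\le\omega_n$ with
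$$d(x_j,x_l)^q\le\omega_l-\omega_j\quad(j<l),\qquad\omega_n-\omega_1\le\rho^q. \tag{3.1}$$
If $K'$ results from one update, then $\Phi_{K'}(y)\le\Phi_{K'}(x)\le\varphi(K)$. So (2.1) gives $\varphi(K')\le\varphi(K)-c_0h^q$. Thus there are at most $P=D^q/(c_0h^q)$ updates in all, and at most $m$ in a quiet round. At most $P/m$ rounds are not quiet.

**Step 2.** *Good rounds and the cost.* Call a round *good* if, for each $i$, there are a set $B\subset\{1,\dots,n\}$ and points $y_j$, $j\notin B$, such that, with $\sigma_j=d(y_j,S_iy_j)$,
$$|B|\le\Lambda,\qquad\sum_{j\notin B}\sigma_j\le8\Lambda h,\qquad d(x_j,y_j)\le h,\ \ d(x_j,S_ix_j)\le h,\ \ \sigma_j\le2h\quad(j\notin B). \tag{3.2}$$
We claim that, given the past, a round is quiet but not good with probability at most $3/8$.

Let $\pi_{ij}$ be the probability that a test of $S_i$ at $x_j$ is positive. Let $\pi_j$ be its average over $i$, with the weights used to find $x_j$. Split the tests of item 1 into runs, each ending with a positive test or with $M$ negative ones. A quiet round has at most $m+n$ runs. A run whose tests are positive with probability above $1/n$ is entirely negative with probability at most $e^{-M/n}$. So the event that the round is quiet and some $\pi_j>1/n$ has probability at most $1/8$.

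As $j$ increases, $\sum_iw_i/\prod_{l\le j}(1+\pi_l)$ is a martingale with mean $m$. Since $1-\pi/2\le e^{-\pi/2}$, the sum $\sum_iw_i^{-1}\exp(\frac12\sum_{l\le j}\pi_{il})$ is a supermartingale starting at $m$. By Markov's inequality, both end at most $8m$, except with probability $2/8$. If also all $\pi_j\le1/n$, then $w_i\le8em$ for all $i$, and hence
$$\sum_j\pi_{ij}\le2\log(64em^2)\le\Lambda.$$
Fix $i$, and let $B=\{j:d(x_j,S_ix_j)>h\}$. On $B$ we have $\pi_{ij}=1$, so $|B|\le\Lambda$. For $j\notin B$, let $k^*\in[2,\infty]$ be the number of evaluations at which the iteration from $x_j$ first returns a point at distance more than $h$. Then $\pi_{ij}=1/k^*$ if $k^*\le n$. Lemma 2.3(II), with $k=\min(k^*-1,n)$, gives a point $y_j$ with $\sigma_j\le\min\{2h,4h(\pi_{ij}+1/n)\}$. This proves (3.2) and the claim.

We shall choose $h$ so that every quiet good round is final. Then each round is final or not quiet with conditional probability at least $5/8$. So the expected number of rounds is at most $2(1+P/m)$. Runs ending in an update use at most $PM$ tests in all. Each round uses $n(M+m)$ other tests, and a test costs at most $1+\log n$ on average. Since $M\lesssim\nu\log^2m\lesssim m$, we obtain
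$$N\lesssim\nu\big((D/h)^q+m\big)\log^3m. \tag{3.3}$$
All centers lie within $2D$ of $u$. Each mean below lies within $O(\rho\log m)$ of a center. Hence the method is bounded.

In the remaining steps, the round is quiet and good, and $S=S_i$. The mean will not depend on $i$.

**Step 3.** *Proof of* (I). Take $\nu=\lceil\min(m^{1/4},R^{2/3})\rceil$, and let
$$J=\{j\le n-\Lambda:\omega_{j+\Lambda}-\omega_j\le\rho^2/\nu\}.$$
Since $\sum_j(\omega_{j+\Lambda}-\omega_j)\le\Lambda\rho^2$, we have $|J|\ge n-\Lambda-\Lambda\nu\ge4\Lambda\nu$. Let $\bar x$ be the barycenter of $(x_j)_{j\in J}$.

For $j\in J$, let $j'$ be the first index $\ge j$ outside $B$; thus $j'\le j+\Lambda$. Let $\bar y$ be the barycenter of $(y_{j'})_{j\in J}$. At most $\Lambda$ indices have $j'\ne j$, so Lemma 2.1 gives
$$d(\bar x,\bar y)\le h+\rho\nu^{-3/2}.$$
Also $d(\bar y,y_{j'})\le3\rho$ and $d(S\bar y,y_{j'})\le d(\bar y,y_{j'})+\sigma_{j'}$. By Lemma 2.1 and (3.2),
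$$d(\bar y,S\bar y)^2\le\frac1{|J|}\sum_{j\in J}\sigma_{j'}(6\rho+2h)\lesssim\frac{h\rho}\nu.$$
As $\nu\le2m^{1/4}$, it follows that
$$d(\bar x,S\bar x)\le2d(\bar x,\bar y)+d(\bar y,S\bar y)\le C\sqrt m\,\nu^{-3/2}h.$$
Choose $h$ so that the right side equals $\varepsilon$. Then (3.3) gives $N\lesssim m(R^2/\nu^2+\nu)\log^3m$, which implies (I).

**Step 4.** *Proof of* (II). Take $\nu=\lceil m^{(q-1)/q^2}\rceil$, and let $\bar x$ minimize $\frac1n\sum_jd(\cdot,x_j)^q$. Then $d(\bar x,x_j)\le2\rho$ and $r=d(\bar x,S\bar x)\le5\rho$. The difference $d(S\bar x,x_j)-d(\bar x,x_j)$ is at most $h$ for $j\notin B$, and at most $r$ for $j\in B$. By Lemma 2.2,
$$r^q\lesssim(h+r/\nu)\rho^{q-1}.$$
Hence $r^q\lesssim h\rho^{q-1}+\rho^q\nu^{-q/(q-1)}$, and so $r^q\le Cm^{1-1/q}h^q$. Make this bound equal to $\varepsilon^q$ and use (3.3).

**Step 5.** *Proof of* (III). Here $q=p$ and $\nu=\lceil m^{1/p}\rceil$. Put $L=\lceil\log_2n\rceil$ and $\varrho=2L\rho$, so that $h\le\varrho/\nu$.

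We first use the Rademacher–Menshov argument. Each $x_j-x_1$ is a sum of dyadic increments, at most one of each length $2^k$, $k<L$. By (3.1), the $p$-th powers of the norms of the dyadic increments of one length sum to at most $\rho^p$. Therefore the pointwise oscillation satisfies
$$\big\|\max_{j,l}|x_j-x_l|\big\|\le\varrho. \tag{3.4}$$

Next we choose weights which give no $x_j$ much influence, in the spirit of Lewis [7]. Let $\Omega=\{\lambda\in[0,1]^n:\sum_j\lambda_j=n/2\}$. For $\lambda\in\Omega$, let $\bar x$ minimize $\sum_j\lambda_j|\bar x-x_j|^p$ pointwise, and put
$$t_j=\bar x-x_j,\qquad W=\sum_j\lambda_j|t_j|^{p-2},\qquad I_j(\lambda)=\int\frac{\lambda_j^2|t_j|^{2p-2}}W,$$
with $0/0=0$. Then $\sum_j\lambda_j\psi(t_j)=0$, and $\|\max_j|t_j|\|\le\varrho$ by (3.4). Hence $\sum_jI_j\le\varrho^p$.

The integrand of $I_j$ is at most $\lambda_j|t_j|^p$. So it is continuous in $\lambda$ even where $W=0$, and $I_j$ is continuous by dominated convergence. By Brouwer's theorem, the mapping $\lambda\mapsto P_\Omega(\lambda-I(\lambda))$ has a fixed point, where $P_\Omega$ is the Euclidean projection. At this point, $I_j\le I_l$ whenever $\lambda_j>0$ and $\lambda_l<1$. At least $n/2$ indices have $\lambda_l<1$, and $I_j=0$ if $\lambda_j=0$. Thus
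$$I_j\le2\varrho^p/n\quad\text{for all }j. \tag{3.5}$$
We use this $\lambda$ and the corresponding $\bar x$.

Put $r=S\bar x-\bar x$, $e_j=\|t_j+r\|^p-\|t_j\|^p$ and $\mathcal E=n\|r\|^p+\int r^2W$. By (2.2), for some $c_1>0$,
$$|t_j+r|^p-|t_j|^p\ge p\psi(t_j)r+c_1(r^2|t_j|^{p-2}+|r|^p).$$
We use this for $j\notin B$. For $j\in B$, we use instead
$$0\ge p\psi(t_j)r+c_1(r^2|t_j|^{p-2}-|r|^p)-(p+c_1)|r||t_j|^{p-1}.$$
Multiply by $\lambda_j$, sum and integrate. With $U=\sum_{j\in B}\lambda_j|t_j|^{p-1}$ and $|B|\le n/8$, we get
$$\sum_{j\notin B}\lambda_je_j\ge\frac{c_1}4\mathcal E-(p+c_1)\int|r|U\ge\frac{c_1}8\mathcal E-C\int\frac{U^2}W\ge\frac{c_1}8\mathcal E-\frac{2C\Lambda^2\varrho^p}n. \tag{3.6}$$
The last inequality follows from the Cauchy–Schwarz inequality and (3.5).

For $j\notin B$, put $d_j=x_j-y_j$. Since $\|S\bar x-y_j\|\le\|\bar x-y_j\|+\sigma_j$,
$$\|t_j+d_j+r\|^p-\|t_j+d_j\|^p\lesssim\sigma_j\varrho^{p-1}.$$
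The left side differs from $e_j$ by at most $p(p-1)\int|r||d_j|(|t_j|+|r|+|d_j|)^{p-2}$. By Young's and Hölder's inequalities,
$$e_j\le C\sigma_j\varrho^{p-1}+\frac{c_1}{16}\Big(\|r\|^p+\int r^2|t_j|^{p-2}\Big)+Ch^2\varrho^{p-2}.$$
Summing and comparing with (3.6), we obtain
$$\|r\|^p\lesssim\frac{\varrho^p}{\nu^2}+\frac{h\varrho^{p-1}}\nu+h^2\varrho^{p-2}\lesssim\frac{\varrho^p}{\nu^2}.$$
Thus $\|r\|^p\le Cm^{1-2/p}h^p\log^pm$. Make this bound equal to $\varepsilon^p$ and use (3.3). □

**Theorem 3.2.** *Let $X$ be an infinite-dimensional real $L^p$ space, $2\le p<\infty$, and let $\beta$ be admissible. There is $C=C(p,\beta)$ with the following property. If $m\ge2$ and $R\ge C$, every bounded method which solves each instance of (P) with probability at least $2/3$ has cost*
$$N\ge\frac1C\Big(\frac{m^{\beta/p}R^p}{\log^CR}+mR^{p/(p+1)}\Big).$$

*Proof.* We may take $u=0$ and $\varepsilon=1$. The space $X$ contains an isometric copy of $\ell_p$ which is the range of a norm-one projection. Composing the mappings with this projection, we may also take $X=\ell_p$. If we stop the method after $N'=\lfloor6N\rfloor$ evaluations, it still succeeds with probability at least $1/2$.

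We construct two mappings of $\ell_p^4$: a *gate*, which enforces an inequality, and a *decoy*, which looks like the gate but has a much smaller fixed point. Then we hide gates among decoys.

**Step 1.** *An accretive operator.* Let $c,\eta$ be as in (2.3). For a constant $d\ge2$, put $\alpha=d+\eta$, $\kappa=c^{1/(p-1)}\alpha$ and $\tau=1-1/\kappa$. If $d$ is large, then $\kappa\ge2^p$ and
$$\kappa^{p-1}(d-\beta+\beta t)-\alpha\psi(t)+\eta|t|^p\ge0\quad(t\in\mathbb R). \tag{3.7}$$
Indeed, for $t=\alpha s$, the left side divided by $\alpha^p$ is the function in (2.3) minus $c(p-1)/\alpha$.

Let $b\ge1$, and define
$$r_0^p=\kappa b^{d-1}m^{-\beta/p},\qquad r_1=m^{1/p}r_0\ge2.$$
On $Z=\{(v,w,z,f):f\ge0\}$, let $r$ be the median of $r_0,\kappa z/v,r_1$ if $v>0$, and let $r=r_0$ otherwise. Put
$$Q=\Big(\frac r{r_1}\Big)^\beta\Big(v-\frac zr\Big)_+^d,\quad E=\Big(\tau^d(v-f)_+^d-\Big(v-\frac z{r_1}\Big)_+^d\Big)_+,\quad Y=\Big(w-\frac z{4r_1}\Big)_+,$$
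$$A(v,w,z,f)=\big(Q+E,\ Y,\ -r^{1-p}Q-(4r_1)^{1-p}Y,\ -E\big).$$
Note that $E=0$ if $v\le0$ or $\kappa z\le r_1v$.

The operator $A$ is locally Lipschitzian, and smooth off finitely many hyperplanes. By integration along segments, it is accretive provided that $\sum_k(A'\xi)_k\psi(\xi_k)\ge0$ for all $\xi$ at every smooth point. The terms involving $Y$ contribute a nonnegative multiple of
$$\big(\xi_w-\xi_z/(4r_1)\big)\big(\psi(\xi_w)-\psi(\xi_z/(4r_1))\big)\ge0.$$
The same computation handles $Q$ where $r$ is constant and $E=0$. Two regions remain.

Suppose $r_0<r<r_1$. Then $Q$ is proportional to $v^{d-\beta}z^\beta$, and $r^{1-p}Q$ to $v^\alpha z^{-\eta}$. For $(\xi_v,\xi_z)=(v,tz)$, the contribution is $Q(v/\kappa)^{p-1}$ times the left side of (3.7). Homogeneity and continuity cover all other $\xi$.

Suppose $E>0$, so that $r=r_1$. Put $\zeta=\xi_z/r_1$, $a=d(v-z/r_1)_+^{d-1}$ and $a'=d\tau^d(v-f)^{d-1}$. Then $a'\ge\tau a$. With $H=(\xi_v-\xi_f)(\psi(\xi_v)-\psi(\xi_f))$, the contribution is
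$$a'H+a(\xi_v-\zeta)(\psi(\xi_f)-\psi(\zeta))\ge a\Big(\frac{\Delta(\xi_f,\xi_v)+\Delta(\zeta,\xi_f)+\Delta(\xi_v,\zeta)}p-\frac H\kappa\Big).$$
By (2.2), $H\lesssim\Delta(\xi_f,\xi_v)$. So the right side is nonnegative once $d$, and hence $\kappa$, is large. Fix such a $d=d(p,\beta)$. Then $A$ is accretive.

**Step 2.** *The gate and the decoy.* Put $Q_0=(r_0/r_1)^\beta(v-z/r_0)_+^d$ and $A_0=(Q_0,0,-r_0^{1-p}Q_0,0)$. This operator is also accretive. With
$$\Pi(v,w,z,f)=(\min(v,b),\,w,\,\max(z,-1),\,\max(f,0)),$$
define the gate $G_1=(I+A)^{-1}\Pi$ and the decoy $G_0=(I+A_0)^{-1}\Pi$. By Lemma 2.4, both are nonexpansive. Neither decreases $z$. When $f\ge0$, the decoy changes only $(v,z)$, in a way that depends only on $(v,z)$. Let $\delta_0=\min(1,r_0/8)$. We need four more properties.

(a) $G_0$ fixes $(b,b,r_0b,b)$, and $G_1$ fixes $(b,b,4r_1b,b)$.

(b) $G_0$ fixes every point with $v\le-1/8$, $z\ge-\delta_0$ and $f\ge0$.

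(c) $G_1=G_0$ at every point with $w\le-1/8$ and $z\le0$.

(d) If $w\ge b/4+2$ and $G_1$ moves each of $v,w,f$ by at most $1$, then $f\ge v-4$.

Properties (a) and (b) follow by substitution.

For (c), let $y$ be the image under $G_0$. Then $y_v\le b$, $y_z\ge-1$ and $y_w\le-1/8$, so $Y(y)=0$. If $y_z>0$, then $Q_0(y)>0$, so $y_v>0$ and
$$y_z\le r_0^{1-p}Q_0(y)\le r_0^{1-p}m^{-\beta/p}b^{d-1}y_v=r_0y_v/\kappa.$$
Thus, whatever the sign of $y_z$, we have $r(y)=r_0$ and $E(y)=0$. Hence $Ay=A_0y$, which proves (c).

For (d), let $y$ be the image under $G_1$. Then $Y(y)=w-y_w\le1$, so $y_z/r_1\ge4(w-2)\ge b\ge y_v$. Therefore
$$\tau^d(y_v-y_f)_+^d=E(y)\le y_f-f\le1.$$
It follows that $y_f\ge y_v-2$, which gives (d).

**Step 3.** *The family.* Let $n\ge1$ have $L$ binary digits, and take $b=16L$. For $1\le t\le n$, let $K_t$ be the largest power of $2$ dividing $t$, and let $t^-=t-K_t$. Each integer lies in at most $L$ of the intervals $[t^-,t)$. In particular, $\sum_tK_t\le nL$.

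We use coordinates $v_t,w_t,f_t$ and $z_{t,i,k}$, where $1\le i\le m-1$ and $1\le k\le K_t$. Choose $i_1,\dots,i_n$ independently and uniformly in $\{1,\dots,m-1\}$. For $1\le i\le m-1$, let $T_i$ act on each group $(v_t,w_t,f_t,z_{t,i,1},\dots,z_{t,i,K_t})$ by the lift of $G_1$ if $i=i_t$, and by the lift of $G_0$ otherwise (Lemma 2.6). All other coordinates are unchanged.

The last mapping, $T_0$, acts on the disjoint groups
$$\Gamma_t=\{f_t,w_{t+1}\}\cup\{v_s:s^-=t\}\qquad(0\le t\le n),$$
from which undefined symbols are omitted. It sets every coordinate of $\Gamma_0$ equal to $b$. On each other $\Gamma_t$, it is the Euclidean projection onto $\{\max-\min\le1\}$. This projection truncates the coordinates to an interval of length $1$ and preserves their sum. It is piecewise affine, and its derivative averages the truncated coordinates and fixes the others. So $T_0$ is nonexpansive in $\ell_p$.

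Let $\delta=\delta_0/(8n)$. Define the *base point* by
$$v_t=w_t=-\tfrac14,\qquad f_t=\tfrac14,\qquad z_{t,i,k}=-\delta_0+3k\delta.$$
By (a), there is a common fixed point with $v_t=w_t=f_t=b$, with $z_{t,i_t,k}=4r_1b$, and with $z_{t,i,k}=r_0b$ for $i\ne i_t$. Its distance $D_0$ from the base point satisfies
$$D_0^p\lesssim nb^p+nLb^p(r_1^p+mr_0^p)\lesssim nL^{p+d}m^{1-\beta/p}. \tag{3.8}$$

Suppose that all residuals at some point are at most $1$. Then the coordinates of $\Gamma_0$ are at least $b-1$, and those of any one $\Gamma_t$ differ by at most $3$. Put $f_0=b$, and let $|t|\le L$ be the number of binary ones of $t$. We claim that $f_t\ge b-7|t|$. If this holds before $t$, then $w_t\ge9L-3\ge b/4+2$. So (d) gives $f_t\ge v_t-4\ge f_{t^-}-7$, and $|t^-|=|t|-1$. In particular,
$$f_n\ge1\quad\text{at every solution of (P)}. \tag{3.9}$$

Finally, translate the base point to $0$. Place the coordinates at distinct, uniformly random positions among the first $N_0$ coordinates of $\ell_p$. The mappings act as the identity elsewhere.

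**Step 4.** *What the evaluations disclose.* We keep a *level* $\ell$, initially $0$, and call $t$ *open* if $t^-\le\ell<t$. A query to $T_i$, $i\ge1$, is a *guess* at an open $t$ in two cases.

- It is a *late* guess if $t=\ell+1$.
- It is an *early* guess if $t>\ell+1$ and $T_i$ has already been queried at least $K_t$ times while $t$ was open.

A guess is *right* if $i=i_t$. After each query, $\ell$ rises to the largest $t$ guessed right, if there is one. We disclose to the method:

- which guesses were right;
- the positions of the coordinates in $\Gamma_0,\dots,\Gamma_\ell$;
- for $t\le\ell$, the number $i_t$ and the positions of all $z_{t,i,k}$;
- for $t>\ell$, the position of $z_{t,i,k}$, once $T_i$ has been queried $k$ times while $t$ was open.

Call a point *blind* if its entries at the positions still undisclosed have modulus at most $\delta$. We claim that the answer to a blind query is determined by the query and the data disclosed after it.

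For $T_0$, the undisclosed groups have oscillation at most $1$, and so are unchanged. For $T_i$, $i\ge1$, we need only consider the groups $t$ above the new level. There $f_t\ge0$, and the undisclosed $z_{t,i,k}$ increase with $k$ and lie in $[-\delta_0,0]$. If $t$ was not open, then $v_t,w_t\le-1/8$, and the group is unchanged by (b) and (c). If $t$ was open, the query was a wrong guess or no guess. In the first case the decoy acts. In the second, $w_t\le-1/8$ and $z_{t,i,K_t}\le0$, so the gate and the decoy agree by (c). By Lemma 2.6, the action of the decoy involves only $v_t$, the $z_{t,i,k}$ already disclosed, and the next one. This proves the claim.

Now consider an ideal game, in which the displacement returned is computed after truncating the undisclosed entries of the query to $[-\delta,\delta]$. Its answers depend only on the queries and the disclosed data. So, given the history, the undisclosed positions are uniform among the remaining ones. Moreover, for $t>\ell$, the number $i_t$ is uniform among the values not yet guessed.

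If the method is confined to the ball of radius $R_0$, each of its points has at most $(R_0/\delta)^p$ entries of modulus above $\delta$. Hence, for large $N_0$, all queries and the output are blind with probability at least $5/6$. On this event the ideal and real games coincide. By (3.9), a blind output fails unless $\ell=n$. So, at the end of the ideal game,
$$\mathbb E\ell\ge n/3. \tag{3.10}$$

**Step 5.** *Counting guesses.* Fix $t$, and ignore repeated guesses. Let $a_k$ be the probability that a $k$-th guess at $t$ is made and is right. Then a $k$-th guess is made with probability $(m-k)a_k$. A further guess requires this one to be wrong, so $a_{k+1}\le a_k$. By Chebyshev's sum inequality,
$$\mathbb P(\text{some guess at }t\text{ is right})=\sum_{k=1}^{m-1}a_k\le\frac2m\sum_{k=1}^{m-1}(m-k)a_k=\frac2m\,\mathbb E(\text{number of guesses at }t).$$
The same argument applies to the early guesses alone, because they precede the late ones.

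Let $N_t$ be the number of queries made while $t$ is open. Then $\sum_tN_t\le LN'$. There are at most $N_t$ guesses at $t$, and at most $N_t/K_t$ distinct early ones. A right late guess accounts for an increase of $\ell$ by $1$, and a right early guess for an increase by at most $K_t$. Therefore
$$\mathbb E\ell\le\frac4m\sum_t\mathbb EN_t\le\frac{4LN'}m.$$
By (3.10), $N\gtrsim mn/L$. Take the largest $n$ for which (3.8) guarantees $D_0\le R$. If there is such an $n\ge1$, then $L\lesssim\log R$, and
$$N\gtrsim m^{\beta/p}R^p/\log^{p+d+1}R.$$
If there is none, then $m^{\beta/p}R^p\lesssim m$, and the next step suffices.

**Step 6.** *The second term.* We use a plain chain, as in [4]. Put $t^-=t-1$, $b=5n$ and $\delta=1/8$, and omit the coordinates $w_t$ and $z_{t,i,k}$. Take the identity as the decoy, and $(v,f)\mapsto(\min(v,f),\max(v,f))$ as the gate. At a solution, $f_t\ge v_t-1\ge f_{t-1}-4$, so (3.9) holds. The gate fixes all points within $\delta$ of $(-1/4,1/4)$ in each coordinate, and every guess is late. So Steps 4 and 5 give $n/3\le\mathbb E\ell\le2N'/m$. Now $D_0^p\lesssim n^{p+1}$, and we may take $n\asymp R^{p/(p+1)}$. This completes the proof. □

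Combining Theorems 3.1 and 3.2 with Lemma 2.5, we get

**Corollary 3.3.** (I) *For bounded methods and large $R$, the worst-case cost of (P) over all Hadamard spaces is $\sqrt m\,R^2+mR^{2/3}$, up to powers of $\log m$ and $\log R$.*

(II) *Let $X$ be an infinite-dimensional real $L^p$ space, $2<p<\infty$. Let $\theta(p)$ be the infimum of those $\theta$ for which there is $C$ such that bounded methods solve (P) at cost at most $Cm^\theta R^p\log^CR$ for all $R\ge m\ge2$. Then*
$$\tfrac12<\theta(p)\le1-\tfrac1p,\qquad\tfrac23\le\theta(4)\le\tfrac34.$$

The method also treats countable families without (1.2). In a Hadamard space, let $\mathcal M_k(u)$ be its output from $u$ for $S_1,\dots,S_k$, with $\varepsilon=1/k$, $\nu=\lceil k^{1/4}\rceil$, and with $h$ and the mean as in Step 3 of Theorem 3.1. These choices need no knowledge of $D$.

**Corollary 3.4.** *Let $S_1,S_2,\dots$ be nonexpansive mappings of a Hadamard space $X$, with $\mathcal F\neq\emptyset$. Almost surely, the following hold.*

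(I) *$\mathcal M_k(u)$ converges to the point of $\mathcal F$ nearest to $u$.*

(II) *If $X$ is a Hilbert space and $g=I-\mu F+\gamma f$ is a contraction, as under the hypotheses of [11], then $x_{k+1}=\mathcal M_k(gx_k)$ converges strongly to the point $z^*\in\mathcal F$ such that $\langle(\mu F-\gamma f)z^*,z^*-z\rangle\le0$ for all $z\in\mathcal F$.*

*Proof.* For a center $x$ and $0<t<1$, the CAT(0) inequality and $\Phi_K(u)=0$ give
$$\Phi_K(x)\le\Phi_K(tu\oplus(1-t)x)\le(1-t)\Phi_K(x)-t(1-t)d(x,u)^2.$$
Dividing by $t$ and letting $t\to0$, we obtain
$$d(x,z)^2+d(x,u)^2\le d(u,z)^2\quad(z\in\mathcal F). \tag{3.11}$$
By Jensen's inequality, the output also satisfies (3.11).

(I) For each $i$, the residuals of the outputs tend to $0$. So the asymptotic center [2] of any subsequence lies in $\mathcal F$. It also lies in every closed ball containing that subsequence. Hence $\liminf_kd(\mathcal M_k(u),u)\ge d(u,\mathcal F)$. Now apply (3.11) to the nearest point.

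(II) Let $a<1$ be the Lipschitz constant of $g$. By (3.11),
$$\|x_{k+1}-z^*\|^2\le a\|x_k-z^*\|\|x_{k+1}-z^*\|+\langle gz^*-z^*,x_{k+1}-z^*\rangle.$$
Thus $\{x_k\}$ is bounded. By demiclosedness, its weak cluster points lie in $\mathcal F$, so the last term has upper limit at most $0$. Hence $s=\limsup_k\|x_k-z^*\|$ satisfies $s^2\le as^2$, and $s=0$. □

**Remark 3.5.** The bounds for $p>2$ do not match, and we have not determined $\theta(p)$. We also do not know whether the exponent $1-1/q^2$ can be lowered for all $q$-spaces, or whether Theorem 3.2 holds for unbounded methods when $p>2$.
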